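# Minimal Inclusive Sets and the Limits of Learning in Finitely Repeated Games

Claude

*Autonomous unpublished manuscript*

Sanchirico (1996) gives conditions under which learning leads play into a minimal inclusive (curb) set of the stage game. He suggests that patterns of play could be learned if the stage game consisted of several rounds of a fixed normal form. This paper determines what that extension delivers when the rounds are many. Take a generic finite game in which each player has at least two actions and no action profile is best for everyone. Every sufficiently long repetition of it has exactly one minimal inclusive set: the set of *all* strategies that are not strictly dominated. With two players, best response entropy with any length of memory then makes every path of play recur forever. The collapse does not depend on irrational play off the path: restricted to backward rationalizable strategies, the long repetition has no proper inclusive subset. If instead a generic game has a profile that is best for everyone, every minimal inclusive set of its repetitions yields that profile in all but a bounded number of rounds.

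KEYWORDS: Learning in Games, Curb Sets, Finitely Repeated Games, Rationalizability

---

Several models of learning conclude that play settles in a minimal inclusive set, that is, a minimal product set of strategies containing all best responses to beliefs on itself (Basu and Weibull (1991), Hurkens (1995), Sanchirico (1996)). Such a conclusion is informative only to the extent that these sets are small. Sanchirico shows that they are singletons in several important classes of games. In his conclusion he proposes taking as the stage game several plays of a given normal form, so that players might learn to alternate among equilibria, or to follow equilibria that are not sequences of one-shot equilibria. This paper shows that for long blocks of play, outside games of common interest, the resulting convergence theorem generically says nothing beyond the fact that players avoid strictly dominated strategies.

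GAME 1, a Battle of the Sexes, illustrates both the appeal of the proposal and the difficulty.

| | A | B |
|---|---|---|
| **A** | 3, 2 | 1, 1 |
| **B** | 0, 0 | 2, 3 |

*Figure 1: Game 1*

Suppose each *period* of learning consists of $T$ *rounds* of GAME 1. When $T=2$ the proposal works. The path (A,A), (B,B) pays each player 5 and no deviation pays more than 4, so the strategies that follow this path form a minimal inclusive set. When $T=6$, alternation pays Column 15. An inclusive set contains all best responses, so it places no restriction on what Row does after a surprise. In particular, Row might concede (B,B) for the rest of the game if Column opens with B. That would pay Column 16.

This argument shows only that one pattern is unstable. It leaves open whether play settles in some larger but still informative set. Two intermediate results show that it does not.

The first concerns *hope*. Call a strategy hopeful if it is prepared to follow a path that gives its owner her favorite profile in nearly every round. A surprised opponent may concede, so every inclusive set contains hopeful strategies. When favorites differ, one player's hope is costly to another, who can then be drawn to a hope of his own. THEOREM 1 shows that five steps of best response, from any starting point, produce hopeful strategies with every possible short beginning.

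The second concerns *threats*. To make an arbitrary undominated strategy optimal for Row, one must confront his other openings with a severe threat, and the threat must be made of strategies already known to be in the set. Hopeful strategies look useless for this purpose. Each of Column's lets Row earn about 2 per round, whereas his minmax payoff is 3/2. A mixture of them does much better. Let Column punish Row unless he plays a particular sequence of about $\log_2 T$ actions, a *password*, which she is sure he will play. Column is hopeful, but Row does not know the password and expects to be punished. THEOREM 2 shows how to place the password so that the small chance of guessing it never upsets Row's choice. This is what yields an exact description of the set.

Together these results give THEOREM 3. In GAME 1, for every $T\ge 71$, the only inclusive set is the entire strategy space. The constant is not optimized, but an example shows that the dependence of the horizon on the degree of conflict is right up to a logarithm.

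The closest earlier work concerns refinements. Van Damme (1989) and Osborne (1990) use the prospect of a favorable continuation to upset paths in finitely repeated games, as in the six-round calculation above. Norman (2018) studies related instability with an infinite horizon. Kalai and Samet (1985), Aumann and Sorin (1989), Osborne (1990) and Balkenborg (1995) obtain efficiency from repetition in unanimity, coordination or common interest games, and THEOREM 4 belongs to that tradition. For cheap talk, Kim and Sobel (1995) find efficiency under common interests and typically large stable sets otherwise. Benisch, Davis and Sandholm (2010) construct particular games whose only curb set is the whole game. I know of no earlier determination of the minimal inclusive sets of long repetitions of general games.

Two devices are borrowed. Terminal rounds serve as a stock of rewards, as in Benoît and Krishna (1985). Secret signals that unlock a reward are familiar from, for example, Robson (1990) and Fortnow and Whang (1994).

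Section 1 gives the framework and Section 2 the intermediate results. Section 3 proves the main theorem and its consequence for learning. Section 4 treats common and nearly common interests, and Section 5 concludes. Two proofs are deferred to appendices.

## 1. FRAMEWORK AND ASSUMPTIONS

Let $G=(A_1,\dots,A_n;\pi_1,\dots,\pi_n)$ be a finite game with $n\ge2$ and $|A_i|\ge 2$ for all $i$. As in Sanchirico (1996), a *belief* is any probability measure on opponents' profiles, so correlation is allowed. A nonempty product set $C$ is *inclusive* if each $C_i$ contains every best response to every belief on $C_{-i}$. It is *minimal* if it has no proper inclusive subset.

I use three standard facts about finite games (Bernheim (1984), Pearce (1984)). A strategy is *undominated*, meaning not strictly dominated by a mixed strategy, if and only if it is a best response to some belief. The rationalizable set is the largest product set $Z$ in which every member of each $Z_i$ is a best response to a belief on $Z_{-i}$. The rationalizable set is inclusive. A game is *dominance solvable* if this set is a single profile.

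DEFINITION 1: $G$ is *generic* if (i) each $\pi_i$ is one-to-one on $A$, and (ii) each undominated action is the unique best response to some belief.

These conditions hold on an open set of payoffs of full measure. Indeed, (ii) says that $\max_\psi\min_{b_i\ne a_i}[\pi_i(a_i,\psi)-\pi_i(b_i,\psi)]\neq 0$ for each $a_i$. This quantity is continuous in payoffs and moves one for one with a constant added to $\pi_i(a_i,\cdot)$.

Assume throughout that $G$ is generic. Work with *losses*
$$\ell_i=\frac{\max\pi_i-\pi_i}{\max\pi_i-\min\pi_i}\in[0,1].$$
Player $i$'s *favorite* $f^i$ is the unique profile with $\ell_i(f^i)=0$. Let $\gamma$ be the smallest positive loss of any player. The game has *common interests* if all favorites coincide. Otherwise every player $i$ has a *rival*, a player $j$ with $f^j\neq f^i$.

Let $v_i=\max_\psi\min_{a_i}\ell_i(a_i,\psi)$, and fix a maximizer $\psi^i$. There are two cases for each player.

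*Case I.* Some action $c_i$ is not a best response to $\psi^i$. Put $\kappa_i=\ell_i(c_i,\psi^i)-v_i$.

*Case II.* Every action is a best response to $\psi^i$. By genericity there is $\kappa_i>0$ such that each action beats all others by at least $\kappa_i$ against some belief.

Put $\kappa=\min_i\kappa_i\in(0,1]$.

Let $G^k$ be the $k$-round repetition of $G$, with observed actions and summed losses. Its strategy sets are $S_i^k$, with $S_i^0$ a singleton. A *path* is an element of $A^k$, and $s_i|h$ is the continuation of $s_i$ after the history $h$. A strategy *follows* a path if it prescribes its owner's part of the path after every proper initial segment. The first action or profile is the *opening*. Let $U^k$ be the set of profiles of undominated strategies.

A best response in $G^k$ may behave irrationally after a surprise. To show that this does not drive the results, I also consider strategies that are rationalizable in every subgame. The following is a backward procedure of the kind studied by Perea (2014) and Penta (2015).

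DEFINITION 2: Let $R^0=S^0$. Let $\hat R_i^k$ be the set of $s_i\in S_i^k$ with $s_i|a\in R_i^{k-1}$ for all $a\in A$. The set $R^k$ of *backward rationalizable* profiles is the rationalizable set of the restriction of $G^k$ to $\hat R^k$.

If $G$ is dominance solvable, induction shows that each $R^k$ is a single profile, and there is nothing further to determine.

The two strategy spaces can be handled together. Let $Q$ stand for either $S$ or $R$, and let $\hat Q_i^k$ be the set of strategies whose continuations after round 1 all lie in $Q_i^{k-1}$. Thus $\hat S^k=S^k$. In both cases $Q^k\subseteq\hat Q^k$, so a strategy in $\hat Q_i^k$ has its continuation in $Q_i^{k-|h|}$ after every nonempty history $h$.

For a path $p\in A^k$, let $\langle p\rangle_i$ be the set of strategies that follow $p$ and have their continuation in $Q_i^{k-|h|}$ after every history $h$ that is not an initial segment of $p$. It contains every member of $\hat Q^k_i$ that follows $p$.

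LEMMA 1: *For all $k\geq1$ and all $i$:*

*(1) $\hat Q_i^k$ contains a best response in $G^k$ to each belief on $\hat Q_{-i}^k$.*

*(2) A member of $\hat Q_i^k$ that is a best response to a belief on $Q_{-i}^k$ lies in $Q_i^k$.*

*(3) If $p$ is the path of a best response against $s_{-i}\in\hat Q^k_{-i}$, then every member of $\langle p\rangle_i$ lies in $\hat Q_i^k$ and is a best response to $s_{-i}$.*

*Proof:* Parts (1) and (2) are trivial for $Q=S$. For $Q=R$ use induction on $k$. Given a best response, replace its continuation after each opening profile by a member of $R_i^{k-1}$ that is optimal against the conditional belief, or by any member if the profile has probability zero. This proves (1). Part (2) holds because the rationalizable set of the restricted game is inclusive.

For (3), each $s_i\in\langle p\rangle_i$ produces $p$ against $s_{-i}$ and so is a best response. Now move backward through the nonempty initial segments $h$ of $p$. The one-round continuations of $s_i|h$ lie in $Q$, by definition off $p$ and by induction on $p$. Also $s_i|h$ is a best response to $s_{-i}|h$, which lies in $Q$. By (2), $s_i|h$ lies in $Q$. ∎

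By (1), a strategy in $\hat Q^k_i$ is a best response in the restricted game exactly when it is one in $G^k$.

Let $V_i(\mu)$ be $i$'s least expected loss against the belief $\mu$. Let $m_i(k)$ and $w_i(k)$ be the minimum and maximum of $V_i$ over beliefs on $Q^k_{-i}$. A maximizing belief is a *worst threat*. The minimum is attained at a pure profile. It is nondecreasing in $k$, because losses are nonnegative and continuations stay in $Q$.

LEMMA 2 [Endgame]: *Let $Q=S$, or let $Q=R$ and suppose $G$ is not dominance solvable. There are an integer $K\ge0$ and profiles $r^i\in Q^K$, with paths $e^i\in A^K$, such that the following hold for the paths $H_k^i=(f^i,\dots,f^i,e^i)\in A^k$.*

*(1) For $k\ge K$, some profile in $Q_{-i}^k$ follows $H_k^i$, and $i$'s loss on $H_k^i$ equals $m_i(k)=m_i(K)$.*

*(2) For $k>K$ and $a\in A$, every member of $\hat Q_i^k$ that follows $(a,H^i_{k-1})$ lies in $Q_i^k$.*

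For $Q=S$ this is immediate with $K=0$, which is the value used in that case. The proof for $Q=R$ is in Section 6. A reader interested only in the unrestricted game may set $K=0$ and ignore all checks of membership in $Q$.

Write $m_i=m_i(K)$, and call all rounds but the last $K$ the *main rounds*. For $k>K$, player $i$ loses at least $m_i$ in the last $K$ rounds against any profile in $\hat Q^k_{-i}$.

DEFINITION 3: A path of length $k\ge L+K$ is *$L$-hopeful for $i$* if it consists of $L$ arbitrary profiles followed by $H^i_{k-L}$.

Such a path is also $L'$-hopeful whenever $L\le L'\le k-K$.

Call the horizon $T$ *long* if some integer $L\ge3$ satisfies
$$2^{L-2}\ge T/\kappa\qquad\text{and}\qquad \gamma\,(T-K-L-1)\ge 2L. \tag{1}$$
Taking $L=2+\lceil\log_2(T/\kappa)\rceil$ shows that every sufficiently large $T$ is long. When $K=0$ the threshold is $O\big(\gamma^{-1}\log(2/(\gamma\kappa))\big)$.

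## 2. INTERMEDIATE RESULTS

Throughout this section $G$ lacks common interests, $Q$ is as in LEMMA 2, and $T$ and $L$ satisfy (1). Let $\hat G$ be the restriction of $G^T$ to $\hat Q^T$.

### 2.1 Rivals, Surprises and the Spread of Hope

Fix a player $i$. We first equip each opponent $j$ with strategies that lead $i$ along a given path.

Define the *guard* $g_j^k$ and an auxiliary strategy $\sigma_j^k$ as follows. Put $g_j^K=\sigma_j^K=r_j^j$. For $k>K$:

- $g_j^k$ opens with $f_j^j$. It continues with $g_j^{k-1}$ after $f^j$ and with $\sigma_j^{k-1}$ after any other profile.
- $\sigma_j^k$ opens with an action other than $f_j^i$ and always continues with $g_j^{k-1}$.

For $k<K$ let $g_j^k$ be any member of $Q_j^k$.

For a path $p\in A^k$ ending in $e^i$, define the *escort* $\eta_j(p)$. If $k=K$ it is $r_j^i$. If $k>K$ it opens with $p_j^1$, continues with $\eta_j(p^2,\dots,p^k)$ after $p^1$, and continues with $g_j^{k-1}$ after any other profile.

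LEMMA 3: *Let $k\geq K$.*

*(1) Guards and escorts lie in $Q_j^k$. The guard follows $H_k^j$. The escort follows $p$ and, if $k>K$, also follows a 1-hopeful path for $j$.*

*(2) If $j$ is a rival of $i$, then $i$'s loss in the main rounds is at least $\gamma(k-K-1)/2$ on every path that $g_j^k$ follows.*

*Proof:* By construction $g_j^k$ follows $H_k^j$ and $\eta_j(p)$ follows $p$. For $k>K$, each of the three strategies follows a path $(a,H_{k-1}^j)$. For the escort, take $a$ to be $p^1$ with $i$'s action changed. Induction and LEMMA 2(2) give (1).

For (2), suppose $f^i$ is played in a main round. Then $j$ was using $g_j$ in that round. Since $f^i\ne f^j$, she switches to $\sigma_j$, which rules out $f^i$ in the next main round. So $f^i$ is never played in two consecutive main rounds. ∎

For a product set $X\subseteq\hat Q^T$, let $B(X)_i$ be the set of members of $\hat Q_i^T$ that are best responses to some *pure* profile in $X_{-i}$. Write $B^m(s)$ for the $m$th iterate starting from $\{s\}$. An inclusive set of $\hat G$ that contains $s$ contains every $B^m(s)$.

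THEOREM 1 [Spread of Hope]: *For every $s\in\hat Q^T$, every $i$, and every $p\in A^T$ that is $L$-hopeful for $i$, we have $\langle p\rangle_i\subseteq B^5(s)_i$.*

*Proof:* We will use the following test. Let $p$ be $M$-hopeful for $i$, and let a profile in $\hat Q^T_{-i}$ follow $p$. Suppose that leaving $p$ during the first $M$ rounds always costs $i$ at least $M$ in the main rounds. Then following $p$ is a best response. Indeed, $p$ costs at most $M+m_i$, and early departures cost at least that much. Among paths that agree with $p$ for $M$ rounds, $p$ has the least possible remaining loss, $m_i$.

The escorts $\eta_j(p)$ pass this test for every $M\le L$. A departure by round $M$ activates a rival's guard, which costs $i$ at least $\gamma(T-K-L-1)/2\ge L$ by LEMMA 3 and (1).

*Step 1.* Let $x$ be the opening of $s$. For each $j$ choose a best response $s_j'\in\hat Q_j^T$ to $s_{-j}$, with opening $y_j$. It stays in $B(s)_j$ if its continuation after any opening profile other than $(y_j,x_{-j})$ is replaced by any member of $Q_j^{T-1}$.

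*Step 2.* Fix $i$ and $a_i\ne x_i$. Using LEMMA 2(1), change each $s_j'$, $j\neq i$, so that it follows $H^i_{T-1}$ after $(a_i,y_{-i})$. Let $q^i$ be the path of a best response against the resulting profile. It opens with $(z_i,y_{-i})$ for some $z_i$, and $\langle q^i\rangle_i\subseteq B^2(s)_i$ by LEMMA 1(3).

Player $i$'s loss on $q^i$ is at most $1+m_i$, of which at least $m_i$ comes in the last $K$ rounds. So at most $1/\gamma$ main rounds of $q^i$ differ from $f^i$.

*Step 3.* Fix $i$ and $a_i\ne y_i$. Let $p$ be any 2-hopeful path for $i$ that opens with $(a_i,z_{-i})$. Give each $j\ne i$ the escort $\eta_j(p)$, with one change. After the opening $(z_j,y_{-j})$, which differs from $p^1$, she follows $q^j$ and switches to her guard at the first departure from it. This strategy lies in $\langle q^j\rangle_j\subseteq B^2(s)_j$.

To apply the test with $M=2$, fix a rival $j$ of $i$. She behaves as an escort unless the opening is that of $q^j$. So consider a path that agrees with $q^j$ for exactly its first $u\geq1$ main rounds. At least $u-1/\gamma$ of these are $f^j$, so they cost $i$ at least $\max\{0,\gamma u-1\}\geq(\gamma u-1)/2$. The remaining main rounds cost him at least $\gamma(T-K-u-2)/2$, by LEMMA 3. By (1), the total is at least
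$$\tfrac12\big[\gamma(T-K-2)-1\big]\ge 2 .$$
Hence $\langle p\rangle_i\subseteq B^3(s)_i$.

Say that $a_i$ is *free at level $m$* if, for some $a_{-i}$, we have $\langle p\rangle_i\subseteq B^m(s)_i$ for every 2-hopeful path $p$ for $i$ that opens with $(a_i,a_{-i})$. We have shown that every player has an action that is free at level 3.

*Step 4.* Let $p$ be $L$-hopeful for $i$, and suppose $p_j^1$ is free at level $m$ for every $j\ne i$. I claim that $\langle p\rangle_i\subseteq B^{m+1}(s)_i$.

For *every* opening $a$ with $a_j=p_j^1$, the escort $\eta_j(p)$ follows a 2-hopeful path for $j$ that opens with $a$. If $a\ne p^1$, the path is $(a,H_{T-1}^j)$. If $a=p^1$, it is $(p^1,b,H_{T-2}^j)$, where $b$ is $p^2$ with $i$'s action changed. Therefore $\eta_j(p)\in B^m(s)_j$. The escorts pass the test, so LEMMA 1(3) gives the claim.

*Step 5.* The claim puts no condition on $p_i^1$. With $m=3$, it shows that every action of every player is free at level 4. With $m=4$, it proves the theorem. ∎

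### 2.2 Passwords, Threats and Undominated Strategies

THEOREM 2 [Saturation]: *Let $C$ be an inclusive set of $\hat G$. If $s_i\in\hat Q_i^T$ is a best response to some belief $\mu$ on $\hat Q_{-i}^T$, then $s_i\in C_i$.*

*Proof:* We construct a belief on $C_{-i}$ to which $s_i$ is a best response.

*Step 1: A criterion for membership.* Call $u_j\in S_j^{T-1}$ a *hopeful continuation* if $u_j\in\langle q\rangle_j$ for some $(L-1)$-hopeful path $q$ for $j$. For every $a\in A$, THEOREM 1 gives $\langle(a,q)\rangle_j\subseteq C_j\subseteq\hat Q_j^T$. This has two consequences. First, $u_j\in Q_j^{T-1}$, since $u_j$ is the continuation after $a$ of some member of $\langle(a,q)\rangle_j$. Second, a strategy in $\hat Q_j^T$ belongs to $C_j$ whenever it has a hopeful continuation after some profile compatible with its own opening.

*Step 2: Threats with passwords.* Put $N=L-2$, let $k\in\{T-2,T-1\}$, and let $\theta_k$ be a worst threat against $i$ on $Q_{-i}^k$. Define a belief $\tau_k$ as follows. Draw $r_{-i}$ from $\theta_k$, and independently draw a password uniformly from $A_i^N$. Let $\omega\in A^N$ be the history that results when $i$ plays the password against $r_{-i}$. Each $j\neq i$ uses $r_j$, except that after $\omega$ she continues with $g_j^{k-N}$. Her strategy then lies in $\langle(\omega,H_{k-N}^j)\rangle_j$.

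Fix a pure strategy of $i$ and a draw $r_{-i}$. The first $N$ actions of that strategy against $r_{-i}$ match the password with probability at most $2^{-N}$. If they do not, the path is the same as against $r_{-i}$. Since total losses lie in $[0,k]$, (1) gives
$$V_i(\tau_k)\ge w_i(k)-k2^{-N}\ge w_i(k)-\kappa. \tag{2}$$

It remains to absorb the error $\kappa$. Let $a_i$ be the opening of $s_i$.

*Step 3: Case I.* Draw $s_{-i}$ from $\mu$, and let $x$ be its opening. Change its continuation after each profile $(b_i,x)$ with $b_i\neq a_i$ to the following. In round 2 the opponents play a profile $x'$ drawn from $\psi^i$. After the round 2 profile $(c_i,x')$ they continue with a draw from $\tau_{T-2}$. After any other they continue with a draw from $\theta_{T-2}$. All draws are independent. Call the resulting belief $\mu'$.

Each opponent's new continuation lies in $\langle((c_i,x'),\omega,H_{T-L}^j)\rangle_j$, so it is hopeful. By Step 1, $\mu'$ is a belief on $C_{-i}$.

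Suppose $i$ opens with $b_i\neq a_i$. If he does not play $c_i$ in round 2, he loses at least $v_i+w_i(T-2)$ from round 2 on. If he does, then by (2) he loses at least $(v_i+\kappa)+(w_i(T-2)-\kappa)$, which is the same amount. Moreover,
$$v_i+w_i(T-2)\ge w_i(T-1),$$
because against any belief on $Q_{-i}^{T-1}$ he can respond myopically for one round and optimally thereafter.

So the least loss from opening with $b_i$ is at least as large under $\mu'$ as under $\mu$. The loss from each strategy that opens with $a_i$ is unchanged. Hence $s_i$ is a best response to $\mu'$.

*Step 4: Case II.* Here every member of $Q_i^{T-1}$ is a best response to a belief on $Q_{-i}^{T-1}$. For $Q=R$ this holds by definition. For $Q=S$, every strategy is a best response to independent draws from $\psi^i$ in each round. For each $x\in A_{-i}$, let $\nu_x$ be such a belief for $s_i|(a_i,x)$. Let $\psi$ be a belief against which $a_i$ beats every other action by at least $\kappa$.

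Let the opponents open with $x$ drawn from $\psi$. After $(a_i,x)$ they continue with a draw from $\nu_x$. After every other profile they continue with an independent draw from $\tau_{T-1}$. The latter continuations are hopeful, so by Step 1 this is a belief on $C_{-i}$.

Among strategies that open with $a_i$, the strategy $s_i$ is optimal, and it loses at most $\ell_i(a_i,\psi)+w_i(T-1)$. By (2), any other opening loses at least $(\ell_i(a_i,\psi)+\kappa)+(w_i(T-1)-\kappa)$. So $s_i$ is a best response. ∎

## 3. IRREDUCIBILITY AND RECURRENCE

THEOREM 3 [Irreducibility]: *Let $G$ be generic and without common interests.*

*(1) If $T$ is long (with $K=0$), then $U^T$ is the only minimal inclusive set of $G^T$. Every path in $A^T$ is generated by a profile in $U^T$.*

*(2) Suppose also that $G$ is not dominance solvable, and let $K$ be given by LEMMA 2 for $Q=R$. If $T$ is long, then the restriction of $G^T$ to $R^T$ has no inclusive set other than $R^T$. Every history in $A^{T-K}$ is generated by a profile in $R^T$.*

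*Proof:* The set $U^T$ contains all best responses, so it is inclusive. By THEOREM 2 with $Q=S$, every inclusive set contains it. This proves the first claim of (1).

Now take $Q=R$. Since $R^T$ is inclusive in $\hat G$, any inclusive set of the restriction to $R^T$ is also inclusive in $\hat G$. Every member of $R_i^T$ is a best response to a belief on $R_{-i}^T$, so by THEOREM 2 that set contains $R^T$. This proves the first claim of (2).

For the remaining claims, take $h\in A^{T-K}$. For each $j$, choose $i\ne j$ and let $j$ use the escort of $(h,e^i)$. This profile generates $h$. By LEMMA 3(1) and THEOREM 1, it lies in $B^5(s)$ for every $s$, and hence in every inclusive set of $\hat G$. ∎

The rationalizable set of $G^T$ is inclusive and lies in $U^T$. So part (1) also shows that iterated strict dominance in $G^T$ stops after one step. This applies, for instance, to every generic Prisoners' Dilemma repeated sufficiently often.

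Now let $\hat G$ be the stage game of a learning process, with the profile $s^t$ played in period $t$. *Best response entropy with memory $\rho$* is Sanchirico's ASSUMPTION 2($\rho$). It requires an $\varepsilon>0$ with the following property. After any positive-probability history, a profile has conditional probability at least $\varepsilon$ if each of its components is a best response to some belief on the opponent profiles of the last $\rho$ periods.

COROLLARY 1 [Recurrence]: *Under the hypotheses of THEOREM 3(1), let a process with stage game $G^T$ satisfy best response entropy with memory $\rho$.*

*(1) If $n=2$ and $\rho\ge1$, or if $\rho\ge n^5$, then almost surely every path in $A^T$ is played with positive lower frequency.*

*(2) If $\rho\ge|S^T|$, then almost surely every profile in $U^T$ is played with positive lower frequency.*

*Under the hypotheses of THEOREM 3(2), with the stage game restricted to $R^T$, the same statements hold for histories in $A^{T-K}$ and profiles in $R^T$.*

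*Proof:* Let $s$ be the profile just played. For (1), the preceding proof gives a profile in $B^5(s)$ that generates the desired history.

If $n=2$, the components of a profile in $B^m(s)$ are best responses to a single profile in the product set $B^{m-1}(s)$. So the target is reached in five periods, each responding to the one before.

In general, the components are best responses to $n$ profiles in $B^{m-1}(s)$. List these predecessors recursively, each before the profile that needs it. The list ends in the target and has at most $1+n+\dots+n^4<n^5$ entries. Each component of each entry is a best response to $s$ or to an earlier entry, all of which are still remembered.

For (2), start a list with $s$. Keep appending unlisted profiles whose components are best responses to beliefs on the listed profiles. When this stops, the product of the best response sets is contained in the list and is therefore inclusive. By THEOREM 3 it contains the target. The list has at most $|S^T|$ entries.

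In each case there is a fixed $\lambda$ such that, given any past, the target occurs in the next $\lambda$ periods with probability at least $\varepsilon^\lambda$. Apply the strong law for bounded martingale differences to successive blocks of $\lambda$ periods. ∎

The corollary makes no assumption about feedback, so no strengthening of Sanchirico's ASSUMPTION 1 can restore convergence to a pattern. It also applies when players observe only paths, provided entropy, conditional on the full past, covers best responses to all beliefs consistent with the recently observed paths. Those beliefs include the ones concentrated on the strategies actually used.

## 4. COMMON AND NEARLY COMMON INTERESTS

The hypothesis that favorites differ cannot be dropped. In this section strategies are unrestricted.

LEMMA 4: *Let $G$ be generic with common favorite $a^*$. If $T>1+2/\gamma$, then all profiles in any one minimal inclusive set of $G^T$ have the same opening.*

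The proof is in Section 7.

THEOREM 4 [Near Efficiency]: *Let $G$ be generic with common favorite $a^*$. For every $T$, every profile in a minimal inclusive set of $G^T$ plays $a^*$ in all but at most $1+3/\gamma$ rounds.*

*Proof:* We may assume $T>1+2/\gamma$. Let $C$ be minimal inclusive, with common opening $x$, and let $C|x$ be the product set of its continuations after $x$.

The set $C|x$ is inclusive in $G^{T-1}$. To see this, lift a belief $\nu$ on $(C|x)_{-i}$ to a belief on $C_{-i}$. A best response to the lifted belief lies in $C_i$ and so opens with $x_i$. Its continuation after $x$ can be any best response to $\nu$.

The set $C|x$ is also minimal. If $C'$ were a proper inclusive subset, then $\{s\in C: s|x\in C'\}$ would be a proper inclusive subset of $C$. Applying LEMMA 4 repeatedly, all paths generated by $C$ therefore agree except in their last $\lfloor1+2/\gamma\rfloor$ rounds.

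Fix $i$ and $a_i\ne x_i$. Give each opponent a best response to a profile in $C$, changed to play her part of $a^*$ forever if $i$ opens with $a_i$. These strategies remain in $C$. Player $i$'s best response to them lies in $C_i$ and loses at most 1. So the common initial segment has at most $1/\gamma$ rounds other than $a^*$. ∎

Sanchirico's THEOREM 3(2) gives almost sure absorption in a minimal inclusive set under three conditions: common knowledge of myopic rationality, uniformly summable feedback on each minimal inclusive set, and best response entropy with memory at least the number of stage game profiles. Under those conditions, THEOREM 4 shows that players with common interests learn to play nearly efficiently.

When interests are nearly common, the horizon in THEOREM 3 must be large.

EXAMPLE [How Long Is Long?]: Let $0<\gamma<1/4$, and consider the following table of *losses*.

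| | A | B |
|---|---|---|
| **A** | $0,\ \gamma$ | $\tfrac12,\ \tfrac12$ |
| **B** | $1,\ 1$ | $\gamma,\ 0$ |

*Figure 2: Game 2*

This game is generic and lacks common interests. Both players fall under Case II, and we may take $\kappa=1/4$. So THEOREM 3(1) applies from a horizon of order $\gamma^{-1}\log(1/\gamma)$.

If $T<1/(2\gamma)$, the constant path (A,A) costs each player less than $1/2$, while any deviation from it costs at least $1/2$. The profiles that follow this path thus form an inclusive set. So do those that follow the constant path (B,B). The two sets are disjoint, and the conclusion of THEOREM 3(1) fails. The bound on the horizon is therefore optimal in $\gamma$ up to the logarithmic factor.

## 5. CONCLUSION

For generic games and long blocks of play, convergence to a minimal inclusive set means one of two things. With common interests it implies near efficiency. Without them it excludes only strictly dominated strategies, and if backward rationalizability is imposed beforehand it excludes nothing further. A model in which players with conflicting interests learn long patterns must therefore weaken best response entropy, for example by giving some persistence to their plans for histories they do not expect.

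Three questions remain open: whether the logarithm in the horizon is needed, how to treat nongeneric games, and whether THEOREM 3(2) has an analogue for Pearce's (1984) extensive form rationalizability, which adds forward induction.

## 6. APPENDIX: PROOF OF LEMMA 2

Let $Q=R$, and let $D$ be the rationalizable set of $G$. At least two players have $|D_j|\ge2$. Otherwise the only such player would have two best responses to one pure profile, contrary to genericity. So for each $i$ the function $\min_{a_i}\ell_i(a_i,\cdot)$ takes at least two values on $D_{-i}$. Choose $d>0$ such that, for every $i$, two of these values differ by at least $d$.

*Step 1: Every member of $\hat R_i^k$ that opens in $D_i$ lies in $R_i^k$.*

Let $s_i$ be such a strategy. Its opening $a_i$ is a best response to some $\psi$ on $D_{-i}$. For each $x\in D_{-i}$, its continuation $s_i|(a_i,x)$ is a best response to some $\nu_x$ on $R_{-i}^{k-1}$. Let the opponents draw $x$ from $\psi$, open with it, and continue with a draw from $\nu_x$ whatever happens in round 1. Then $s_i$ is a best response, and the opponents' strategies are of the same kind as $s_i$. So all such strategies are rationalizable in the restricted game.

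In particular, constant play of an action in $D_j$ lies in $R_j^k$. So does any strategy that opens in $D_j$ and then uses a fixed member of $R_j^{k-1}$. Hence
$$w_i(k)\ge m_i(k)+dk,\qquad m_i(k)\le m_i(k-1)+1. \tag{3}$$

*Step 2: One confident continuation suffices.*

Put $K=1+\lceil4/d\rceil$ and fix $k>K$. Call a member of $R_i^{k-1}$ *confident* if it is a best response to a belief $\nu$ on $R_{-i}^{k-1}$ with $V_i(\nu)\le m_i(k-2)+1$. By (3), any member that attains the loss $m_i(k-1)$ against a profile in $R_{-i}^{k-1}$ is confident. Such members exist by LEMMA 1.

Let $Y_i$ be the set of strategies in $\hat R_i^k$ that have a confident continuation after some profile compatible with their own opening. I claim that $Y\subseteq R^k$. It suffices to show that each $s_i\in Y_i$ is a best response to a belief on $Y_{-i}$.

Let $s_i|a$ be the confident continuation, with belief $\nu$. Let the opponents open with $a_{-i}$. After $a$ they continue with a draw from $\nu$. After $(b_i,a_{-i})$ with $b_i\ne a_i$, they continue with a draw from a belief $\tau$ on $R_{-i}^{k-1}$, chosen below, that satisfies
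$$V_i(\tau)\ge m_i(k-2)+2. \tag{4}$$
After all remaining profiles they use confident strategies. Then $s_i$ is optimal among strategies with its opening, and it loses at most $m_i(k-2)+2$. By (4) it is a best response.

If $n\ge3$, let $\tau$ be a worst threat. Inequality (4) follows from (3) and the monotonicity of $m_i$. Each opponent $j$ has a confident continuation after a deviation from $a$ by a third player, so her strategy lies in $Y_j$.

If $n=2$, let $j$ be the opponent and define $\tau$ as follows. Draw $x_i$ uniformly from two elements of $D_i$. Player $j$ opens with her best response $y_j\in D_j$ to $x_i$. After $(x_i,y_j)$ she uses a member of $R_j^{k-2}$ that attains $m_j(k-2)$ against some $\bar r_i\in R_i^{k-2}$. After any other profile she uses an independent draw from a worst threat against $i$.

By Step 1, this strategy lies in $R_j^{k-1}$, and the strategy that opens with $x_i$ and always continues with $\bar r_i$ lies in $R_i^{k-1}$. The former is a best response to the latter, with loss at most $1+m_j(k-2)$. So every draw from $\tau$ is confident, and $j$'s full strategy lies in $Y_j$. Whatever $i$ first plays against $\tau$, it differs from $x_i$ with probability at least $1/2$. Hence, by (3),
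$$V_i(\tau)\ge\tfrac12\big[m_i(k-2)+w_i(k-2)\big]\ge m_i(k-2)+2.$$
This proves the claim.

*Step 3: The endgame paths.*

By LEMMA 1, choose $r^i\in R^K$ that gives $i$ the loss $m_i(K)$, and let $e^i$ be its path. Part (1) of the lemma then holds for $k=K$.

Suppose it holds for $k-1\geq K$. Let the opponents open with $f_{-i}^i$. After $f^i$ they continue with a profile in $R^{k-1}_{-i}$ that follows $H_{k-1}^i$, and after any other profile they continue with confident strategies. Their strategies lie in $Y_{-i}\subseteq R_{-i}^k$ and follow $H_k^i$. So $m_i(k)\le m_i(K)$, and monotonicity gives equality. This proves (1).

Finally, if $s_i\in\hat R_i^k$ follows $(a,H_{k-1}^i)$, then by (1) its continuation $s_i|a$ attains $m_i(k-1)$ against a profile in $R^{k-1}_{-i}$. It is therefore confident, and $s_i\in Y_i\subseteq R_i^k$. This proves (2). ∎

## 7. APPENDIX: PROOF OF LEMMA 4

Let $C$ be minimal inclusive. The product of the sets of best responses to beliefs on $C$ is an inclusive subset of $C$, so it equals $C$. Thus every member of $C_j$ is a best response to a belief on $C_{-j}$. It stays in $C_j$ if it is changed only after openings by the others that have probability zero under that belief.

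Let $X_j$ be the set of openings in $C_j$, and let $J=\{j:|X_j|\ge2\}$. We must show that $J$ is empty.

*Step 1: $|J|\ne1$.*

Suppose $J=\{i\}$, and the others open with $x_{-i}$. Let $y_i$ be the unique best response to $x_{-i}$ in $G$, and let $p=((y_i,x_{-i}),a^*,\dots,a^*)$. Choose $x_i\in X_i\setminus\{y_i\}$.

Each $j\ne i$ has a best response to a profile in $C_{-j}$ in which $i$ opens with $x_i$. It can be changed to follow $p$. Against opponents who follow $p$, the best responses of $i$ are exactly the strategies that follow $p$. So the set $C'$ of profiles in $C$ that follow $p$ is nonempty.

The set $C'$ is inclusive. We have just checked this for $i$. For $j\ne i$, a best response to a belief on $C'_{-j}$ lies in $C_j$ and so opens with $x_j$. It must then follow $p$, the only continuation with zero loss. But $C'$ excludes the opening $x_i$, which contradicts minimality.

*Step 2: If $|J|\ge2$, then $X_i=A_i$ for all $i$.*

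Suppose $a_i\notin X_i$, and choose $k\ne i$. Since $J\setminus\{k\}$ is nonempty, $C_{-k}$ contains two profiles with different openings. Take a best response of $k$ to each. Change each response so that, after any opening by the others that it did not expect, it never again plays $a_k^*$. Give the remaining opponents of $i$ fixed strategies in $C$. Finally, change all these strategies to play their parts of $a^*$ forever if $i$ opens with $a_i$. All of them remain in $C$.

Let $i$ regard $k$'s two strategies as equally likely. Opening with $a_i$ lets him lose at most 1. Any other opening surprises $k$ with probability at least $1/2$, and so loses at least $\gamma(T-1)/2>1$. His best responses therefore open with $a_i$, a contradiction.

*Step 3: $|J|\ge2$ is impossible.*

Suppose $|J|\geq2$. Let $E$ be the set of players $j$ who have a best response opening with $a_j^*$ to some belief on $C_{-j}$ that gives the opening $a_{-j}^*$ probability zero.

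Suppose two players $j$ and $k$ lie outside $E$. Delete from $C_j$ and $C_k$ the strategies that open with $a_j^*$ and $a_k^*$, respectively. By Step 2, the result is a nonempty proper subset of $C$. On it, $j$'s beliefs exclude the opening $a_{-j}^*$ and $k$'s exclude $a_{-k}^*$, so none of their best responses has been deleted. The subset is thus inclusive, contradicting minimality.

So $E$ contains every player except possibly one, say $i$. Each $j\ne i$ then has a strategy in $C_j$ that follows $p^*=(a^*,\dots,a^*)$. Against these, $i$'s best responses also follow $p^*$. The profiles in $C$ that follow $p^*$ therefore form a nonempty set. It is inclusive, because only $p^*$ gives zero loss. By minimality it equals $C$, contradicting $|J|\geq2$. ∎

## 8. REFERENCES

Aumann, R. J. and S. Sorin (1989), "Cooperation and Bounded Recall," *Games and Economic Behavior*, 1:5-39.

Balkenborg, D. (1995), "Strictness, Evolutionary Stability and Repeated Games with Common Interests," discussion paper, University of Bonn.

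Basu, K. and J. W. Weibull (1991), "Strategy Subsets Closed Under Rational Behavior," *Economics Letters*, 36:141-146.

Benisch, M., G. B. Davis and T. Sandholm (2010), "Algorithms for Closed Under Rational Behavior (CURB) Sets," *Journal of Artificial Intelligence Research*, 38:513-534.

Benoît, J.-P. and V. Krishna (1985), "Finitely Repeated Games," *Econometrica*, 53:905-922.

Bernheim, B. D. (1984), "Rationalizable Strategic Behavior," *Econometrica*, 52:1007-1028.

Fortnow, L. and D. Whang (1994), "Optimality and Domination in Repeated Games with Bounded Players," *Proceedings of the 26th ACM Symposium on Theory of Computing*, 741-749.

Hurkens, S. (1995), "Learning by Forgetful Players," *Games and Economic Behavior*, 11:304-329.

Kalai, E. and D. Samet (1985), "Unanimity Games and Pareto Optimality," *International Journal of Game Theory*, 14:41-50.

Kim, Y.-G. and J. Sobel (1995), "An Evolutionary Approach to Pre-Play Communication," *Econometrica*, 63:1181-1193.

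Norman, T. W. L. (2018), "Inefficient Stage Nash Is Not Stable," *Journal of Economic Theory*, 178:275-293.

Osborne, M. J. (1990), "Signaling, Forward Induction, and Stability in Finitely Repeated Games," *Journal of Economic Theory*, 50:22-36.

Pearce, D. (1984), "Rationalizable Strategic Behavior and the Problem of Perfection," *Econometrica*, 52:1029-1050.

Penta, A. (2015), "Robust Dynamic Implementation," *Journal of Economic Theory*, 160:280-316.

Perea, A. (2014), "Belief in the Opponents' Future Rationality," *Games and Economic Behavior*, 83:231-254.

Robson, A. J. (1990), "Efficiency in Evolutionary Games: Darwin, Nash and the Secret Handshake," *Journal of Theoretical Biology*, 144:379-396.

Sanchirico, C. W. (1996), "A Probabilistic Model of Learning in Games," Columbia University Discussion Paper No. 9596-22. Shorter version in *Econometrica*, 64:1375-1393.

van Damme, E. (1989), "Stable Equilibria and Forward Induction," *Journal of Economic Theory*, 48:476-496.
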